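# SHORT PROOFS OF THE COMPLEXITY BOUNDS FOR THE ELZINGA–HEARN ALGORITHM

Claude

*Autonomous unpublished manuscript*

We give short proofs of the two bounds of Drezner and Shelah for the farthest-point version of the Elzinga–Hearn algorithm in the Euclidean plane. Its worst-case running time on $n$ points is $\Omega(n^2)$, and it finds an $\epsilon$-approximate solution in $O(n\log^2(1/\epsilon))$ time.

**Introduction.** Given $n$ demand points in the plane, the 1-center problem asks for the smallest circle that covers them. The method of Elzinga and Hearn [5], in the version studied by Drezner and Shelah [4], maintains three of the points. It repeatedly exchanges one of them for the demand point farthest from the current center. The main result of [4] has two parts: there can be $\Omega(n)$ exchanges, but $O(\log^2(1/\epsilon))$ of them always suffice for relative accuracy $\epsilon$.

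We prove both parts. For the lower bound we follow the plan of [4], in which two points stay fixed while the third moves along a geometric progression. Our points are placed so that one exact formula describes the whole computation. This also repairs the proof, because the example printed in [4] does not behave as claimed (see the note after Theorem 1).

The upper bound is derived in [4] from trigonometric recurrences, with equalities that hold only approximately when several parameters are small. We use instead an averaging identity and the fact that no point has weight above $1/2$ in the center of a smallest covering circle. The proof needs no trigonometry or approximations, and it covers ties and obtuse triples.

Some ingredients come from earlier work. The weights are the usual dual variables of the problem [2]. The recurrence in Theorem 2 is that of Bădoiu and Clarkson [1]. The factor 4 in Lemma 3 is obtained by Radzik's argument for Newton's method [7]; see also [3, Lemma 3.1]. The last step of Lemma 4 resembles the argument of Ye [8] and of Kitahara and Mizuno [6] that a variable with a large slack must remain small. Everything we use is proved below, apart from the standard facts stated next.

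**The algorithm.** Let $P$ be a set of $n\ge3$ points in the plane. Arithmetic is exact and has unit cost. We use the following standard facts (see [2, §2]). A finite set has a unique smallest covering circle. A covering circle is the smallest one if and only if its center is in the convex hull of the points of the set that lie on it. In that case it is also the smallest covering circle of at most three of those points.

*The Elzinga–Hearn Algorithm.*

*Step* (1) Take any triple $I_0\subseteq P$ and put $k=0$.

*Step* (2) Let $C_k$ be the smallest circle covering $I_k$, with center $O_k$ and radius $r_k$. Let $q_k\in P$ be farthest from $O_k$, at distance $D_k$. Stop if $D_k=r_k$.

*Step* (3) Among the triples formed by $q_k$ and two points of $I_k$, let $I_{k+1}$ be one whose smallest covering circle is largest. Increase $k$ by one and return to Step 2.

Ties are broken arbitrarily. *Iteration* $k$ is the passage from $I_k$ to $I_{k+1}$, and it takes $\Theta(n)$ time.

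LEMMA 1. *The circle $C_{k+1}$ covers $I_k$ and passes through $q_k$, and $r_{k+1}>r_k$.*

PROOF. Let $C$ be the smallest circle covering $I_k\cup\{q_k\}$. Since $C\ne C_k$, its radius exceeds $r_k$. The two or three points on $C$ that determine it must therefore include $q_k$. So the largest radius in Step 3 is that of $C$, and $C_{k+1}=C$ by uniqueness. ∎

Thus no triple is repeated, and the algorithm stops after some number $K$ of iterations. The last circle $C_K$ is optimal.

**A quadratic example.** The *power* of a point $z$ with respect to a circle with center $O$ and radius $r$ is $|z-O|^2-r^2$. The farthest point from $O$ is the point of largest power.

Let $H=9^n$. The example has $n+2$ points: $a=(0,H)$, $b=(0,-H)$, and $p_i=(x_i,y_i)$ for $i=1,\dots,n$, where
$$x_i=H/3^i,\qquad y_i=\sqrt{H^2+2ix_i-x_i^2}.$$
Since $2i<3^n\le x_i<H$, we have $0<y_i<H$.

THEOREM 1. *Started from $\{a,b,p_1\}$, the algorithm visits all the triples $\{a,b,p_i\}$ in order. It therefore makes $n-1$ iterations and takes $\Omega(n^2)$ time.*

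PROOF. Let $\Gamma_i$ be the circle through $a$ and $b$ with center $(i,0)$. The power of $p_j$ with respect to $\Gamma_i$ is
$$x_j^2+y_j^2-H^2-2ix_j=2(j-i)x_j=2x_i\,\frac{j-i}{3^{\,j-i}}.\tag{1}$$
In particular $p_i$ lies on $\Gamma_i$. The triangle $abp_i$ is acute, because $|y_i|<H<|p_i|$. So $\Gamma_i$ is its smallest covering circle.

Suppose that the current triple is $\{a,b,p_i\}$ with $i<n$. Over the integers, $m/3^m$ is largest only at $m=1$. Hence, by (1), Step 2 selects $p_{i+1}$. Also by (1), $p_i$ is strictly inside $\Gamma_{i+1}$. Thus $\Gamma_{i+1}$ covers all three triples of Step 3, and it is the smallest circle covering $\{a,b,p_{i+1}\}$. Each of the other two triples has just two points on $\Gamma_{i+1}$, and these are not antipodal, so it fits in a smaller circle. The next triple is therefore $\{a,b,p_{i+1}\}$. For $i=n$ no power is positive and the algorithm stops. ∎

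Note that a random start does not help. Replace each of $a$ and $b$ by $n$ points sufficiently close to it. The comparisons above are strict for $i<n$. By continuity, a start consisting of $p_i$ and one point from each cluster still needs at least $n-i$ iterations. A uniformly random triple has this form with probability $n^3/\binom{3n}{3}>2/9$, so the expected number of iterations is at least $(n-1)/9$.

Note also why the example of [4] had to be changed. Its fixed points are both next to $(0,-1)$, and its moving points are $(\xi_i,1-0.6\xi_i^2)$, where $|\xi_i|$ is small and doubles at each step. The squared distance of such a point from $(0,-1)$ is $4-1.4\xi_i^2+0.36\xi_i^4$, which decreases with $i$. The triples said to be visited thus have decreasing radii, contrary to Lemma 1.

**Approximate solutions.** As in [4], let $R_k=\min_{1\le i\le k}D_i$ and $\epsilon_k=R_k/r_k-1$. The optimal radius lies between $r_k$ and $R_k$. An *$\epsilon$-approximate solution* has been reached when $\epsilon_k\le\epsilon$ or the algorithm has stopped.

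Let $h_k(z)=|z-O_k|^2-r_k^2$ be the power with respect to $C_k$. Write $O_k=\sum_{z\in I_k}\lambda_k(z)z$, where the *weights* $\lambda_k(z)$ are nonnegative, sum to 1, and vanish at points strictly inside $C_k$. For a function $f$ put $E_kf=\sum_{z\in I_k}\lambda_k(z)f(z)$.

LEMMA 2. *Every weight is at most $1/2$. For all $j$ and $k$,*
$$E_kh_j=r_k^2-r_j^2+|O_k-O_j|^2.\tag{2}$$
*If $C_k$ covers $I_j$, in particular if $k=j+1$ or $k=K$, then*
$$|O_k-O_j|^2\le r_k^2-r_j^2.\tag{3}$$

PROOF. The vectors $\lambda_k(z)(z-O_k)$ sum to zero and have lengths $\lambda_k(z)r_k$. By the triangle inequality, $\lambda_k(z)\le1-\lambda_k(z)$. For (2), expand $|(z-O_k)+(O_k-O_j)|^2$ and average; the cross term vanishes. If $C_k$ covers $I_j$ then $E_jh_k\le0$, which by (2) is (3). ∎

Linear time for fixed $\epsilon$ follows at once. The next theorem includes the bound $\epsilon_k\le4/(k+2)$ of [4]. It is not needed in the following section.

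THEOREM 2. *$\epsilon_k\le2/k$ for $2\le k\le K$.*

PROOF. Let $1\le k<K$. Since $q_k$ lies on $C_{k+1}$, we have $0\le R_k-r_{k+1}\le|O_{k+1}-O_k|$. Squaring and using (3) gives $2R_kr_{k+1}\ge R_k^2+r_k^2$. Hence $\rho_k=r_k/R_k$ satisfies $\rho_{k+1}\ge(1+\rho_k^2)/2$. So $\rho_2\ge1/2$, and $\rho_k\ge k/(k+2)$ by induction. ∎

THEOREM 3. *In the worst case, reaching an $\epsilon$-approximate solution takes $\Omega(\log(1/\epsilon))$ iterations.*

PROOF. In Theorem 1, $r_k^2=H^2+(k+1)^2\le2H^2$. So $(1+\epsilon_k)^2\ge r_K^2/r_k^2\ge1+3/(2H^2)$ for $1\le k<K$, which gives $\epsilon_k\ge1/(2H^2)$. All $n-1$ iterations are therefore needed when $\epsilon<81^{-n}/2$. ∎

**A sharper bound.** Scale the plane so that the optimal radius is 1, and put
$$g_k=1-r_k^2,\qquad \Delta_k=r_{k+1}^2-r_k^2,\qquad v_k=h_k(q_k)=\max_{z\in P}h_k(z).$$
By (2) and (3),
$$v_k\ge E_Kh_k\ge g_k,\qquad E_{k+1}h_k\le2\Delta_k.\tag{4}$$

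Call the pair $I_k\cap I_{k+1}$ the *hinge* of iteration $k$. Consecutive iterations $i,\dots,j-1$ form a *run* if they have the same hinge and this hinge lies on all of $C_i,\dots,C_j$. We show that runs are short, and that while the gap $g_k$ stays nearly constant there is room for only two of them.

LEMMA 3. *If iterations $i,\dots,j-1$ form a run and $j<K$, then*
$$|O_j-O_i|^2\le r_j^2-r_i^2\qquad\text{and}\qquad j-i\le3+\log_2(1/g_j).$$

PROOF. Choose coordinates in which the hinge is $(0,\pm c)$. Then $O_k=(t_k,0)$ and $r_k^2=c^2+t_k^2$ for $i\le k\le j$. The numbers $|t_k|$ increase strictly, and (3) reads $t_k(t_{k+1}-t_k)\ge0$. After a reflection, therefore, $0\le t_i<\dots<t_j\le1$. Thus $(t_j-t_i)^2\le t_j^2-t_i^2$, which is the first claim.

For $i\le k<j$ let $u_k$ be the abscissa of $q_k$. We have
$$h_k(x,y)-h_{k+1}(x,y)=2(t_{k+1}-t_k)x.$$
At $q_k$ this gives $v_k=2(t_{k+1}-t_k)u_k$. Since $P$ has diameter at most 2, it follows that $g_j\le v_k\le2u_k\le4$, and so $g_j^2/2\le u_kv_k\le8$. At $q_{k+1}$, when $k+1<j$, it gives
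$$\frac{v_{k+1}}{v_k}+\frac{u_{k+1}}{u_k}=\frac{h_k(q_{k+1})}{v_k}\le1.$$
Two positive numbers with sum at most 1 have product at most $1/4$, so $u_{k+1}v_{k+1}\le u_kv_k/4$. Hence $4^{j-i-1}\le16/g_j^2$. ∎

LEMMA 4. *If $s<m<K$ and $g_s-g_m\le g_m/20$, then $m-s\le8+2\log_2(1/g_m)$.*

PROOF. Put $\delta=g_s-g_m=\Delta_s+\dots+\Delta_{m-1}$. By (4), $v_k\ge20\delta$ for all $k\le m$.

(a) *For $s<k<m$ we have $h_k\ge-2\Delta_{k-1}$ on $I_k$.*

Only a point $w\in I_k$ strictly inside $C_k$ needs attention. Write $I_k=\{w,z,q_{k-1}\}$. By Lemma 2 the weights are $0,\frac12,\frac12$, so by (4)
$$h_{k-1}(z)+v_{k-1}=2E_kh_{k-1}\le4\delta<v_{k-1}.$$
Thus $z$ is strictly inside $C_{k-1}$, which forces $\lambda_{k-1}(w)=\frac12$. Since $h_k\le0$ on $I_{k-1}$, (2) gives $\frac12h_k(w)\ge E_{k-1}h_k\ge-\Delta_{k-1}$.

(b) *For $s<k<m$, the weight of $q_k$ in $I_{k+1}$ is at most $1/10$, and the other two weights are at least $2/5$.*

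By (a) and (4),
$$\lambda_{k+1}(q_k)\,v_k-2\Delta_{k-1}\le E_{k+1}h_k\le2\Delta_k.$$
So $\lambda_{k+1}(q_k)\le2\delta/v_k\le1/10$. Each of the other weights is at least $1-\frac12-\frac1{10}$.

By (b) and Lemma 1, all of $I_k$ lies on $C_k$ for $s+2\le k\le m$. The changes of hinge therefore divide iterations $s+2,\dots,m-1$ into runs.

(c) *There are at most two of these runs.*

Suppose that there is a third. Let $j$ and $k$ be the last iterations of the first and second runs. When the hinge changes, the new hinge contains the point just added. So $I_{k+1}=\{z,q_j,q_k\}$, where $z$ is in the first hinge and hence $h_j(z)=0$. Likewise $q_k$ is in the hinge of iteration $k+1$. By (b),
$$\lambda_{k+1}(q_j)\ge\tfrac25,\qquad\lambda_{k+1}(q_k)\le\tfrac1{10},\qquad\lambda_{k+2}(q_k)\ge\tfrac25.$$
By Lemma 3 and (3),
$$|O_{k+1}-O_j|^2\le2|O_{k+1}-O_{j+1}|^2+2|O_{j+1}-O_j|^2\le2\delta.$$
Average $h_j$ over $I_{k+1}$. By (2),
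$$\tfrac25v_j+\lambda_{k+1}(q_k)\,h_j(q_k)\le E_{k+1}h_j\le3\delta\le\tfrac3{20}v_j,$$
so $h_j(q_k)\le-\frac52v_j$. Now average $h_j$ over $I_{k+2}$. Since $h_j\le v_j$ on $P$,
$$E_{k+2}h_j\le\tfrac25\left(-\tfrac52v_j\right)+\tfrac35v_j<0.$$
This contradicts (2), because $r_{k+2}>r_j$.

By (c) and Lemma 3, $m-s-2\le2\,(3+\log_2(1/g_m))$. ∎

THEOREM 4. *Let $0<\epsilon\le1$ and $L=\lceil\log_2(2/\epsilon)\rceil$. For every starting triple, $D_k\le(1+\epsilon)r_k$ whenever $30L(4L+9)\le k\le K$. Hence an $\epsilon$-approximate solution is reached in $O(\log^2(2/\epsilon))$ iterations and $O(n\log^2(2/\epsilon))$ time.*

PROOF. Suppose that $g_k>4^{-L}$. By Lemma 4, every block of $4L+9$ consecutive iterations before iteration $k$ divides the gap by more than $21/20$. There are $30L$ disjoint such blocks, and $(21/20)^{15}>2$. So $g_k<4^{-L}g_0<4^{-L}$, a contradiction.

Therefore $\sqrt{g_k}\le\epsilon/2$. By (3), $D_k\le1+|O_K-O_k|\le1+\sqrt{g_k}$. Since $r_k^2=1-g_k$,
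$$\frac{D_k^2}{r_k^2}\le\frac{1+\sqrt{g_k}}{1-\sqrt{g_k}}\le\frac{1+\epsilon/2}{1-\epsilon/2}\le1+2\epsilon\le(1+\epsilon)^2.\qquad∎$$

Note that the bound of [4] for integer data also follows. Let the unscaled coordinates be integers in $[0,N]$, with $N\ge2$. Each $C_k$ is determined by a diameter or by an inscribed triangle, so by the circumradius formula $r_k^2$ is a fraction with denominator at most $4N^4$. Thus $r_K^2-r_k^2\ge1/(16N^8)$ for $k<K$. On the other hand, $D_k\le(1+\epsilon)r_k$ implies $r_K^2-r_k^2\le3\epsilon N^2$. Taking $\epsilon=N^{-10}/50$ in Theorem 4 shows that the exact optimum is found in $O(n\log^2N)$ time.
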